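\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Input}{\item[\textbf{Input:}]}
\newcommand{\Output}{\item[\textbf{Output:}]}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Error Bound for Adaptive Randomized Pivoting
in the T-Product Framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tubal adaptive randomized pivoting (T-ARP) selects \(r\) lateral slices of a
tensor, with one index set serving all Fourier frequencies. Akdodshoev, Leplat
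and Ahmadi-Asl showed that, under frequency alignment with constants \(\eta_k\)
and rank growth, its expected squared interpolation error is at most
\(\prod_{k=1}^r(1+\eta_k/(r-k+1))\) times the squared projection error. We give
a short proof of this theorem with the same hypotheses and the same constant.
Append the normalized projection residual to the basis as one more column. The
squared interpolation error is then a product of \(r\) ratios of new to old
leverage scores. The extra column lowers no score and raises their sum by
exactly one, which bounds the conditional mean of each ratio. Neither a residual
recursion nor a factorization of oblique projectors is needed.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

The t-product of Kilmer and Martin~\cite{KM} treats a third-order tensor as a
matrix of tubes and carries the usual matrix factorizations over to tensors.
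When a full factorization costs too much, one can select a few slices of the
tensor and interpolate the others.

For matrices, the Adaptive Randomized Pivoting (ARP) method of Cortinovis and
Kressner~\cite{CK} selects \(r\) columns in this way and loses at most a factor
\(r+1\) in expected squared error. Akdodshoev, Leplat and Ahmadi-Asl~\cite{ALA}
introduced a tensor version, T-ARP, in which all Fourier frequencies share the
selected indices. A given frequency is then sampled from a distribution that is
not its own. Their main result \cite[Theorem~4.9]{ALA} says that, if the
probabilities at step \(k\) are too large by a factor of at most \(\eta_k\) and
the selected rows stay independent, then the loss is at most
\begin{equation}\label{eq:gamma}
\Gamma_\eta=\prod_{k=1}^r\left(1+\frac{\eta_k}{r-k+1}\right).
\end{equation}
Their proof, the only one we know of, adapts the residual recursion of
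Osinsky~\cite{Osinsky} and of~\cite{CK}. The matrix bound also has a proof by
volume sampling~\cite{DW,Epperly,EKN}, but transferring that result to T-ARP
gives the larger constant \((r+1)\eta_1\cdots\eta_r\).

We prove the theorem of~\cite{ALA} from two observations about appending one
column to an orthonormal basis.
\begin{itemize}
\item The squared error of interpolating the new column is a product of \(r\)
ratios, one for each step, of a leverage score of the enlarged basis to the same
score of the original basis.
\item At each step, the differences between the new and the old scores are
nonnegative and sum to one. Hence the \(k\)-th ratio has conditional mean at
most the \(k\)-th factor of \eqref{eq:gamma}.
\end{itemize}
Besides Parseval's identity, the proof uses only a QR factorization and the
formula \(\det(I+cc^H)=1+\|c\|_2^2\). It does not rely on any earlier result
about ARP or volume sampling.

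Section~\ref{sec:preliminaries} fixes the notation. Section~\ref{sec:arp}
describes matrix ARP and its known analyses. Section~\ref{sec:tarp} contains the
proof, and Section~\ref{sec:conclusion} ends with an open question.

\section{Preliminaries}
\label{sec:preliminaries}

For \(\mathcal X\in\R^{m\times n\times p}\), let
\(\widehat X^{(1)},\ldots,\widehat X^{(p)}\in\CC^{m\times n}\) be the frontal
slices of its unnormalized discrete Fourier transform along the third mode. We
call them the Fourier slices of \(\mathcal X\). Selecting indices in the first
two modes commutes with the transform, and Parseval's identity reads
\begin{equation}\label{eq:parseval}
\|\mathcal X\|_F^2=\frac1p\sum_{\ell=1}^p\|\widehat X^{(\ell)}\|_F^2 .
\end{equation}

\begin{definition}[T-product operations \cite{KM}]
The t-product \(\mathcal X*\mathcal Y\) is the tensor with Fourier slices
\(\widehat X^{(\ell)}\widehat Y^{(\ell)}\). The tensors \(\mathcal X^\top\),
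\(\mathcal X^{-1}\) and \(\mathcal X^\dagger\) are obtained by taking the
conjugate transpose, the inverse and the pseudoinverse of each Fourier slice.
All Fourier slices of \(\mathcal I_r\) equal \(I_r\), and \(\mathcal X^{-T}\)
stands for \((\mathcal X^\top)^{-1}\).
\end{definition}

Given an index sequence \(J=(j_1,\ldots,j_t)\), we write
\(J_k=(j_1,\ldots,j_k)\). For a matrix or column vector \(A\), we abbreviate
\(A(J,:)\) to \(A_J\).

\begin{definition}[Leverage scores at step \(k\)]
Let \(A\in\CC^{n\times s}\) have orthonormal columns. Its leverage scores at
step \(k\), which depend on \(J_{k-1}\), are the squared Euclidean distances
\[
h_k^A(j)=\operatorname{dist}\bigl(A(j,:),\,
\operatorname{span}\{A(j_1,:),\ldots,A(j_{k-1},:)\}\bigr)^2,
\qquad j=1,\ldots,n.
\]
\end{definition}

\section{Adaptive Randomized Pivoting (ARP)}
\label{sec:arp}

Matrix ARP~\cite{CK} starts from a matrix \(W_0=A\) with orthonormal columns. At
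step \(k\), it draws \(j_k=j\) with probability proportional to
\(\|W_{k-1}(j,:)\|_2^2\) and sets
\begin{equation}\label{eq:update}
W_k=W_{k-1}(I-z_k^\dagger z_k),\qquad z_k=W_{k-1}(j_k,:).
\end{equation}
This is Gram--Schmidt orthogonalization against the selected rows. We recall its
standard properties, which hold however the indices are chosen.

\begin{lemma}[Gram--Schmidt identities]
\label{lem:gs}
Let \(A\in\CC^{n\times s}\) have orthonormal columns, let
\(J=(j_1,\ldots,j_t)\), and suppose that the rows of \(A_J\) are linearly
independent. Then, for \(1\le k\le t+1\),
\begin{enumerate}
\item[(a)] \(\|W_{k-1}(j,:)\|_2^2=h_k^A(j)\) for every \(j\);
\item[(b)] \(\sum_{j=1}^n h_k^A(j)=s-k+1\);
\item[(c)] \(\prod_{i=1}^t h_i^A(j_i)=\det(A_JA_J^H)\).
\end{enumerate}
\end{lemma}

\begin{proof}
None of these quantities changes when \(A\) is multiplied on the right by a
unitary matrix. By a QR factorization of \(A_J^H\), we may therefore assume that
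\(A_J=[\,L\ \ 0\,]\) with \(L\) lower triangular and nonsingular. The first
\(k-1\) selected rows then span the first \(k-1\) coordinate directions, so
\(h_k^A(j)=\|A(j,k:s)\|_2^2\). Summing over \(j\) gives (b), and
\(h_i^A(j_i)=|L_{ii}|^2\) gives (c). By induction, \(z_i=L_{ii}e_i^T\) and the
\(i\)-th update sets column \(i\) to zero, which gives (a).
\end{proof}

For a real matrix \(X\) and an orthonormal basis \(V\in\R^{n\times r}\), the
indices that ARP draws from \(V\) satisfy \cite[Theorem~2.4]{CK}
\begin{equation}\label{eq:matrix}
\E\|X-X(:,J)V_J^{-T}V^T\|_F^2\le(r+1)\|X-XVV^T\|_F^2 .
\end{equation}
We do not use \eqref{eq:matrix}, but we borrow an idea from each of its two
known proofs.
\begin{itemize}
\item \emph{Residual recursion}~\cite{Osinsky,CK}. The error operator is
factored into \(r\) oblique projectors, and the residual is followed through
these factors. From this proof, and from its extension in~\cite{ALA}, we take
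the device of conditioning on one step at a time.
\item \emph{Volume sampling}~\cite{Epperly,EKN}. ARP selects a set \(J\) with
probability \(|\det V_J|^2\)~\cite{HKPV}, so \eqref{eq:matrix} follows from a
theorem of Derezi\'nski and Warmuth \cite[Theorem~5]{DW}. They append the data
vector to the basis and sum Gram determinants over all index sets by the
Cauchy--Binet formula, in the spirit of~\cite{DRVW}. From this proof we take the
appended column and the use of Gram determinants.
\end{itemize}
The Cauchy--Binet summation needs the exact distribution of \(J\). Inexact
sampling can be handled by bounding the probability of a whole pivot sequence,
as Divan and Gilles~\cite{DG} do for randomly pivoted Cholesky, QR and LU. In
our setting, this multiplies \eqref{eq:matrix} by \(\eta_1\cdots\eta_r\). For
\(\eta_k=2\), the result is \(2^r(r+1)\), whereas \(\Gamma_\eta=(r+1)(r+2)/2\).
We will instead compare the determinants of the two bases factor by factor.

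\section{The error bound in the t-product framework}
\label{sec:tarp}

\subsection{Common-index T-ARP}

Algorithm~\ref{alg:tarp} is the method of~\cite{ALA}. At every frequency
\(\ell\), it performs the update \eqref{eq:update} with
\(A=\widehat V^{(\ell)}\). The frequencies interact only through the sampling
probabilities.

\begin{algorithm}[H]
\caption{T-ARP \cite[Algorithm~8]{ALA}}
\label{alg:tarp}
\begin{algorithmic}[1]
\Input \(\mathcal V\in\R^{n\times r\times p}\) with
\(\mathcal V^\top*\mathcal V=\mathcal I_r\).
\Output Indices \(J=(j_1,\ldots,j_r)\).
\State \(\mathcal W^{(0)}=\mathcal V\).
\For{\(k=1,\ldots,r\)}
\State Draw \(j_k=j\) with probability
\(q_{j,k}=\|\mathcal W^{(k-1)}(j,:,:)\|_F^2/\|\mathcal W^{(k-1)}\|_F^2\).
\State \(\mathcal W^{(k)}=\mathcal W^{(k-1)}*
(\mathcal I_r-\mathcal Z_k^\dagger*\mathcal Z_k)\), where
\(\mathcal Z_k=\mathcal W^{(k-1)}(j_k,:,:)\).
\EndFor
\end{algorithmic}
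\end{algorithm}

The following identity expresses the final interpolation error directly through
leverage scores.

\begin{lemma}[Product formula for the interpolation error]
\label{lem:product}
Let \(U=[\,V\ \ u\,]\in\CC^{n\times(r+1)}\) have orthonormal columns, and let
\(J=(j_1,\ldots,j_r)\) be such that \(V_J\) is nonsingular. Then
\[
\|u-VV_J^{-1}u_J\|_2^2=\prod_{k=1}^r\frac{h_k^U(j_k)}{h_k^V(j_k)} .
\]
\end{lemma}

\begin{proof}
Put \(c=V_J^{-1}u_J\), so that \(U_J=V_J[\,I_r\ \ c\,]\). Then
\[
\|u-Vc\|_2^2=1+\|c\|_2^2=\det(I_r+cc^H)
=\frac{\det(U_JU_J^H)}{\det(V_JV_J^H)} .
\]
Apply Lemma~\ref{lem:gs}(c) to both determinants.
\end{proof}

\paragraph{Frequency alignment and rank growth}
Write \(\widehat W^{(k,\ell)}\) for the Fourier slices of \(\mathcal W^{(k)}\).
On its own, frequency \(\ell\) would sample with the probabilities
\[
p_{j,k}^{(\ell)}
=\frac{\|\widehat W^{(k-1,\ell)}(j,:)\|_2^2}{\|\widehat W^{(k-1,\ell)}\|_F^2}.
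\]

\begin{assumption}[{\cite[Assumption~4.8]{ALA}}]
\label{ass:main}
There are constants \(\eta_1,\ldots,\eta_r\ge1\) for which the following hold at
all steps \(k\) and frequencies \(\ell\), along every history of positive
probability.
\begin{enumerate}
\item[(i)] Alignment: \(q_{j,k}\le\eta_k\,p_{j,k}^{(\ell)}\) whenever
\(p_{j,k}^{(\ell)}>0\).
\item[(ii)] Rank growth: \(\widehat V^{(\ell)}(J_k,:)\) has rank \(k\).
\end{enumerate}
\end{assumption}

\begin{theorem}[{Expected error of T-ARP \cite[Theorem~4.9]{ALA}}]
\label{thm:main}
Let \(\mathcal X\in\R^{m\times n\times p}\), and let \(J\) be the output of
Algorithm~\ref{alg:tarp} for a tensor \(\mathcal V\in\R^{n\times r\times p}\)
with \(\mathcal V^\top*\mathcal V=\mathcal I_r\). Under
Assumption~\ref{ass:main},
\[
\E\left\|\mathcal X-\mathcal X(:,J,:)*\mathcal V(J,:,:)^{-T}*\mathcal V^\top
\right\|_F^2
\le\Gamma_\eta
\left\|\mathcal X-\mathcal X*\mathcal V*\mathcal V^\top\right\|_F^2,
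\]
with \(\Gamma_\eta\) as in \eqref{eq:gamma}. If every \(\eta_k\) equals \(1\),
then \(\Gamma_\eta=r+1\).
\end{theorem}

\begin{proof}
By \eqref{eq:parseval}, it suffices to treat one row \(x^H\) of one Fourier
slice \(\widehat X^{(\ell)}\). With \(V=\widehat V^{(\ell)}\), we must show that
\begin{equation}\label{eq:vector}
\E\|x-VV_J^{-1}x_J\|_2^2\le\Gamma_\eta\|x-VV^Hx\|_2^2 .
\end{equation}
Both error vectors are linear in \(x\) and vanish for \(x\) in the range of
\(V\). We may therefore assume that \(x=u\) is a unit vector orthogonal to this
range. Put \(U=[\,V\ \ u\,]\). By Lemma~\ref{lem:product}, the left side of
\eqref{eq:vector} is \(\E[\rho_1\cdots\rho_r]\), where
\(\rho_k=h_k^U(j_k)/h_k^V(j_k)\).

Fix a history \(J_{k-1}\) of positive probability, and write \(a_j=h_k^V(j)\)
and \(b_j=h_k^U(j)\). Then
\begin{equation}\label{eq:unit}
b_j-a_j\ge0,\qquad \sum_{j=1}^n(b_j-a_j)=1 .
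\end{equation}
The inequality holds because deleting the last coordinate maps the rows of \(U\)
to those of \(V\) and does not increase distances. The equality is
Lemma~\ref{lem:gs}(b) for \(s=r+1\) and \(s=r\); the selected rows of \(V\), and
hence those of \(U\), are independent by rank growth.

If \(q_{j,k}>0\), then rank growth for the history \((J_{k-1},j)\) gives
\(a_j>0\). Since \(p_{j,k}^{(\ell)}=a_j/(r-k+1)\) by Lemma~\ref{lem:gs}(a,b),
alignment gives \(q_{j,k}/a_j\le\eta_k/(r-k+1)\). Together with \eqref{eq:unit},
this yields
\begin{equation}\label{eq:step}
\E[\rho_k\mid J_{k-1}]
=1+\sum_{j:\,q_{j,k}>0}\frac{q_{j,k}}{a_j}\,(b_j-a_j)
\le1+\frac{\eta_k}{r-k+1}.
\end{equation}
The factors \(\rho_1,\ldots,\rho_{k-1}\) are positive and determined by
\(J_{k-1}\). Applying \eqref{eq:step} for \(k=r,r-1,\ldots,1\) therefore gives
\(\E[\rho_1\cdots\rho_r]\le\Gamma_\eta\), which is \eqref{eq:vector}. When every
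\(\eta_k\) equals \(1\), the product \eqref{eq:gamma} telescopes to \(r+1\).
\end{proof}

\begin{remark}[Comparison with the original proof]
The proof in~\cite{ALA} constructs \(r\) elementary oblique projectors and a
sequence of residuals. It shows that each residual is orthogonal to the current
basis, computes the change in its norm, and identifies the product of the
projectors with the error operator
\cite[Corollary~4.3, Lemmas~4.6 and~4.7]{ALA}. Lemma~\ref{lem:product} and
\eqref{eq:unit} replace all of these steps. The partial product
\(\rho_1\cdots\rho_k\) plays the role of the squared norm of the \(k\)-th
residual, but the residual itself is never formed and there is no invariant to
maintain.
\end{remark}

\paragraph{Consequences of Theorem~\ref{thm:main}}
The bounds for orthogonal projection, tensor cross approximation and t-DEIM
in~\cite[Section~4]{ALA} are deduced there from the statement of
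Theorem~\ref{thm:main}. They too are thus freed from the projector lemmas. For
\(p=1\), Assumption~\ref{ass:main} holds with \(\eta_k=1\), and we recover the
matrix bound \eqref{eq:matrix}.

\subsection{Optimality for general sampling rules}

This subsection is not needed for Theorem~\ref{thm:main}. The proof above never
used the formula for \(q_{j,k}\), and the equality in \eqref{eq:step} shows that
its constant is exact at this level of generality.

\begin{corollary}[Sharp constant for inexact ARP]
\label{cor:sharp}
Fix \(r\) and \(\eta_1,\ldots,\eta_r\ge1\). Inequality \eqref{eq:vector} holds
for every \(V\in\CC^{n\times r}\) with orthonormal columns, every
\(x\in\CC^n\), and every sequential sampling rule whose conditional
probabilities satisfy \(q_{j,k}\le\eta_kh_k^V(j)/(r-k+1)\) for all \(j\) and
\(k\). No constant smaller than \(\Gamma_\eta\) has this property.
\end{corollary}

\begin{proof}
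Such a rule never selects a row in the span of the earlier ones, so the proof of
\eqref{eq:vector} applies.

For the last claim, take \(n=r+1\) and \(0<\varepsilon<1/\max_k\eta_k\). Let
\(U=[\,V\ \ u\,]\) be unitary with \(|u_j|^2\) proportional to
\(\varepsilon^j\), and let \(x=u\). At step \(k\), let \(T\) be the set of
unselected indices and let \(i=\min T\). The rows of \(U\) are orthonormal, so
\(b_i=1\). From \(VV^H=I-uu^H\) we get \(\det(V_SV_S^H)=1-\|u_S\|_2^2\) for
every index set \(S\). Lemma~\ref{lem:gs}(c) then gives
\(a_i=1-|u_i|^2/\|u_T\|_2^2\in(0,\varepsilon]\). Set
\(q_{i,k}=\eta_ka_i/(r-k+1)<1\), and scale down the other ARP probabilities by a
common factor so that the total is one. This rule is admissible. Keeping only
the term \(j=i\) in \eqref{eq:step}, we find
\[
\E[\rho_k\mid J_{k-1}]\ge1+\frac{(1-\varepsilon)\eta_k}{r-k+1}.
\]
Hence \(\E[\rho_1\cdots\rho_r]\) tends to \(\Gamma_\eta\) as
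\(\varepsilon\to0\).
\end{proof}

\section{Conclusion and future work}
\label{sec:conclusion}

The expected-error bound for common-index T-ARP comes from one fact: an extra
orthonormal column adds exactly one unit of leverage at every step. The product
formula turns this into a bound on the interpolation error, and frequency
alignment limits the cost of that unit to \(\eta_k/(r-k+1)\).

Corollary~\ref{cor:sharp} concerns arbitrary sampling rules. It does not show
that \(\Gamma_\eta\) is sharp for T-ARP itself, whose probabilities under rank
growth are the averages \(q_{j,k}=p^{-1}\sum_\ell p_{j,k}^{(\ell)}\). We do not
know how much this extra structure can lower the constant when the frequencies
are misaligned.

\end{document}
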